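# How Patient Must Non-myopic Agents Be to Avoid a Bad Cascade?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bistritz, Heydaribeni and Anastasopoulos, in which $N$ privately informed players with discount factor $\delta$ are called one at a time, uniformly at random, to buy a product or wait. The product is equally likely to be good or bad. For binary symmetric signals with error probability $p$, those authors found an equilibrium in which a bad product starts a buying cascade with probability at most $e^{-N(1-2p)^2/4}$, provided that $\delta$ exceeds an unspecified threshold depending on $N$. For the same signals and all $N$ and $\delta\in(0,1]$, we show that the smallest probability, over pure equilibria, that everyone buys a bad product is
$$\min\{1,N(1-\delta)\}+N^{-3/2}\big(4p(1-p)\big)^{N/2},$$
up to factors depending only on $p$. The first term is also a lower bound for mixed equilibria. An explicit equilibrium attains this order. As $N\to\infty$ and $N(1-\delta)\to0$, it also gives each player the highest payoff possible in any equilibrium. We then allow any finite signal alphabet with full support, and take $\delta<1$. Call an equilibrium skeptical if a player who waits when her most pessimistic type might buy is believed to be of that type, and is ignored from then on. In *every* skeptical equilibrium, everyone buys a bad product with probability $\Theta(\min\{1,N(1-\delta)\})$, up to a term exponentially small in $N$. Skeptical equilibria exist for two signal values, and for larger alphabets if public randomization is available.

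## I. Introduction

A customer who doubts the quality of a new product can postpone her decision and watch what others do. Postponing costs her time. It also tells the others something about her own opinion. Whether a population ends up buying a bad product therefore depends on how the cost of delay compares with the speed at which opinions become public.

When each player moves once, rational players may soon disregard their signals and copy their predecessors. Such informational cascades were discovered in [1], [2] and analyzed for general signals in [3]. Learning can be restored by players who occasionally follow their signals regardless of the history, and [4] finds the optimal rate at which this can happen.

A second line of work lets players choose when to act. Chamley and Gale [5] showed that strategic delay can make investment collapse, and Chamley [6] found multiple equilibria under bounded private beliefs. Related timing games are studied in [7], [8]. Hann-Caruthers, Pan and Tamuz [9] consider adoption on networks. Among other results, they show that for nonatomic signals and a suitable discount factor, players with many neighbors are likely to be correct eventually. These models allow many players to act in the same period.

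The closest work is by Bistritz, Heydaribeni and Anastasopoulos [10], whose game we use. In it, one randomly chosen player acts in each turn, and signals are binary and symmetric. They prove that myopic play is a perfect Bayesian equilibrium (PBE) for every $\delta$ [10, Th. 3]. For fixed $\delta<1$ and large $N$, cascades start early in the class of equilibria they study [10, Th. 6]. Their main positive result [10, Th. 8] is that, for $\delta$ close enough to one, some PBE has a buying cascade on a bad product with probability at most $e^{-N(1-2p)^2/4}$. The required $\delta$ comes from a continuity argument and is not quantified. We know of no later improvement of these results.

Our first contribution is the exact order of the smallest error among pure equilibria of this game, for all $N$ and $\delta$ (Theorem 4). For large $N$, the error can vanish if and only if $N(1-\delta)\to0$. For very patient players, the optimal exponent is $-\frac12\log(4p(1-p))$. This is more than twice the exponent in [10], and it is unbounded as $p\to0$. The equilibrium attaining it is explicit and uses the off-equilibrium beliefs of [10].

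Our second contribution concerns good products (Theorem 5). In every equilibrium, a player's probabilities of missing a good product and of buying a bad one sum to at least $(p/(1-p))^2$. Our equilibrium attains this limit as $N\to\infty$ and $N(1-\delta)\to0$, and its payoffs are then asymptotically the best possible.

Our third contribution extends the threshold to any finite signal alphabet with full support, for $\delta<1$ (Theorem 6). The upper bound now holds in every skeptical PBE, including mixed and asymmetric ones. We prove that such equilibria exist, using public randomization when there are more than two signal values (Theorem 2).

Several ingredients come from earlier work. The likelihood ratio martingale is used as in [3]. That waiting pays only if later news can reverse the decision is central to [5], and monotonicity of strategies in the signal appears in [6], [9]. Bounding a player's payoff by letting her imitate another is a standard device; see [9], [11]. Our restriction on beliefs is in the spirit of the D1 criterion [12], and public randomization is a known way to obtain existence [13].

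Section II describes the game and Section III its equilibria. Section IV constructs equilibria, Section V bounds the probability of bad cascades, and Section VI concludes. Longer proofs are in the appendices.

### A. Notation

We write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation given that the quality is $v$. Positive constants $c,C$ depend only on the signal distribution and may change from line to line. We set $\delta^\infty=0$, also when $\delta=1$.

## II. Problem Formulation

The quality $V\in\{-1,1\}$ is uniformly distributed. Given $V$, the $N$ players receive independent signals from a finite alphabet, with distribution $Q(\cdot|V)$ of full support. We assume that different signals have different likelihood ratios, and we identify a signal with its likelihood ratio, called the player's *type*. Thus types form a finite set $\mathcal S$ with $|\mathcal S|\ge2$ and $Q(s|1)=sQ(s|-1)$. Put
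$$a=\min\mathcal S<1<b=\max\mathcal S,\qquad d=\mathbb E_{-1}(s-1)^+>0 .$$
The *binary symmetric* case of [10] has $p\in(0,1/2)$ and
$$\mathcal S=\{1/q,q\},\qquad q=\frac{1-p}{p},\qquad d=1-2p.$$
In this case we write $\rho=2\sqrt{p(1-p)}$.

In each turn $t=0,1,\dots$, one of the $N$ players is called, uniformly and independently. She is *present* if she has not yet bought, and then she chooses to buy or to wait. Buying in turn $t$ pays $\delta^tV$, where $\delta\in(0,1]$. Never buying pays $0$. Calls and actions are public. In the variant with *public randomization*, an independent uniform number in $(0,1]$ is also announced at the start of each turn.

Let $B$ be the number of players who ever buy. Our measure of a bad buying cascade is $\mathbb P_{-1}(B=N)$.

The time $T\ge1$ until a given player's next call is geometric with mean $N$. Define
$$\beta=\mathbb E\,\delta^T=\frac{\delta}{\delta+N(1-\delta)},\qquad \varepsilon=1-\beta .$$
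So $\varepsilon$ is the relative cost of passing up one call, and
$$\tfrac12\min\{1,N(1-\delta)\}\le\varepsilon\le\min\{1,N(1-\delta)\}.$$

## III. Characterization of Perfect Bayesian Equilibria

### A. Beliefs

A strategy profile gives the probability $\sigma_h(s)$ that the acting player buys at public history $h$ if her type is $s$. As in [10], beliefs have product form. Each player $n$ has nonnegative weights $w^n_h(s)$, not all zero, and the public belief about $(v,s^1,\dots,s^N)$ is proportional to $\prod_n w^n_h(s^n)Q(s^n|v)$.

Initially all weights equal one. An action changes only the weights of the acting player. Up to scale, they are multiplied by $\sigma_h$ after a purchase and by $1-\sigma_h$ after a wait. If the result is identically zero, any weights are allowed. Let
$$\ell^n=\frac{\sum_s w^n(s)Q(s|1)}{\sum_s w^n(s)Q(s|-1)}\in[a,b],\qquad L=\prod_n\ell^n,\qquad L^{-n}=L/\ell^n .$$
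Here $\ell^n$ is the public mean of player $n$'s type given $V=-1$, and $L$ is the public odds of $V=1$. A player $n$ of type $s$ has private odds $\Lambda=sL^{-n}$.

**Definition 1.** A PBE is a strategy profile with such beliefs, in which every type of every player is sequentially rational at every history.

On the path of any Nash equilibrium, Bayes' rule gives beliefs of this form, and play is sequentially rational because $\delta>0$.

### B. The decision to wait

Divide a player's continuation payoff by her current probability of $V=-1$. Buying now is then worth $\Lambda-1$. Waiting until a stopping time $\tau$, which is one of her later calls or $\infty$, is worth
$$\Lambda\,\mathbb E_1\delta^\tau-\mathbb E_{-1}\delta^\tau=\mathbb E_{-1}\big[\delta^\tau(\Lambda_\tau-1)\big].\tag{1}$$
Time is counted from the current turn. The expectations on the left do not depend on her type. Buying at the next call is worth $\beta(\Lambda-1)$.

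**Lemma 1.** In a PBE the following hold.

1. Given $V=-1$, the processes $\ell^n_t$ and $L_t$ are bounded martingales. So are the odds $\Lambda_t$ of a player who keeps waiting.
2. An acting player buys only if $\Lambda\ge1$, and waits only if $\varepsilon\Lambda\le1$.
3. If $\delta<1$, the advantage of buying over waiting is strictly increasing in $s$.

Parts 1 and 2 also hold on the path of a Nash equilibrium.

*Proof.* Part 1 is Bayes' rule, since only one factor $\ell^n$ moves at a time. Part 2 holds because the value of waiting lies in $[0,\beta\Lambda]$. By (1), the advantage in part 3 is
$$\inf_\tau\big[\Lambda(1-\mathbb E_1\delta^\tau)-(1-\mathbb E_{-1}\delta^\tau)\big],$$
and every slope $1-\mathbb E_1\delta^\tau$ is at least $\varepsilon>0$. ∎

**Definition 2.** A PBE is *skeptical* if, whenever $\sigma_h(a)>0$ and the acting player waits at $h$:

- (S1) she is believed to be of type $a$ from then on;
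- (S2) the strategies of the others do not depend on her later actions.

For $\delta<1$, Lemma 1 shows that (S1) follows from Bayes' rule unless the wait is unexpected. An unexpected wait is attributed to the type that gains most from it. Condition (S2) says that a player who is believed to have nothing left to reveal has no influence. By contrast, [10] leaves beliefs unchanged after an unexpected wait.

## IV. Equilibrium Analysis

### A. An explicit equilibrium for binary symmetric signals

Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb P_{-1}(\xi_j=1)=p$ and $\mathbb P_{-1}(\xi_j=-1)=1-p$. Put $Y_j=\xi_1+\dots+\xi_j$. By strict convexity, $\rho=\mathbb E_{-1}q^{\xi_1/2}>q^{-(1-2p)/2}$. We can therefore fix constants with
$$0<\mu<\nu<1-2p,\qquad \rho\,q^{\mu/2}>1.\tag{2}$$
The walk $Y_j+\nu j$ has negative drift, so
$$\kappa=\mathbb P_{-1}(Y_j\le-\nu j\text{ for all }j\ge1)>0.$$
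Define
$$c_1=\tfrac12\kappa(1-\mu/\nu)(1-q^{-2}),\qquad G=\{(y,k):\ \varepsilon q^y<c_1,\ \ y+2\le\mu k\}.$$

A player *reveals* if she buys with type $q$ and waits with type $1/q$. If she waits when she is supposed to reveal, she becomes *marked*. The state is $(y,k)$, where $L=q^y$ and $k$ counts the present unmarked players. It starts at $(0,N)$. Consider the following profile.

- An unmarked player waits if $y\le-2$.
- She reveals if $y\in\{-1,0\}$, or if $y\ge1$ and $(y,k)\in G$.
- In all other states she buys regardless of her type. We call these *buying states*.
- A marked player follows an optimal stopping rule for her true type.

Beliefs change only when an unmarked player is supposed to reveal. A marked player affects neither the state nor the others. She thus faces a stopping problem on a finite Markov chain, which has an optimal pure stationary rule, also for $\delta=1$.

**Lemma 2.** At a state $(y,k)\in G$ with $y\ge-1$, a marked player of type $1/q$ strictly prefers waiting to buying.

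**Theorem 1.** For binary symmetric signals, all $N$ and all $\delta\in(0,1]$, this profile is a pure PBE.

*Proof of both statements.* See Appendix A. ∎

The two inequalities defining $G$ play different roles. The first makes delay cheap. The second leaves enough unmarked players for bad news to arrive before the next call.

### B. Existence of skeptical equilibria

**Theorem 2.** Let $\delta\in(0,1)$. If $|\mathcal S|=2$, a pure skeptical PBE exists. For every finite $\mathcal S$, a skeptical PBE, possibly mixed, exists in the game with public randomization.

*Proof.* See Appendix B. ∎

## V. Informational Cascades

### A. A lower bound for all equilibria

**Theorem 3.** For every finite $\mathcal S$ and $\delta\in(0,1]$, every Nash equilibrium, with or without public randomization, satisfies
$$\mathbb P_{-1}(B=N)\ge d\,\max\Big\{\frac ab\,\varepsilon,\ b^{-N}\Big\}.$$

*Proof.* See Appendix C. ∎

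The reason is that nobody waits at odds above $1/\varepsilon$. The public odds therefore never exceed a constant multiple of $1/\varepsilon$.

### B. The case of binary symmetric signals

Write
$$e(N,\delta)=\varepsilon+N^{-3/2}\rho^N .$$

**Theorem 4.** For binary symmetric signals there are $c,C>0$, depending only on $p$, such that for all $N\ge1$ and $\delta\in(0,1]$:

1. Every pure Nash equilibrium has $\mathbb P_{-1}(B=N)\ge c\,e(N,\delta)$.
2. The PBE of Theorem 1 has $\mathbb P_{-1}(B\ge N/2)\le C\,e(N,\delta)$. The same bound holds for the probability, given $V=-1$, of reaching a buying state.

*Proof.* See Appendix D. ∎

By Theorems 3 and 4, as $N\to\infty$ there are equilibria with $\mathbb P_{-1}(B=N)\to0$ if and only if $N(1-\delta)\to0$. If $1-\delta=e^{-zN}$ with $z>0$, the best exponent among pure equilibria is $\min\{z,\log(1/\rho)\}$. For comparison with [10, Th. 8], note that
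$$\rho^N=\big(1-(1-2p)^2\big)^{N/2}\le e^{-N(1-2p)^2/2}.$$
Part 1 is consistent with [10, Th. 7]. That theorem gives, for $\delta=1$, an equilibrium in which no unrevealed player buys regardless of her signal. In that equilibrium everyone may still buy after the signals have been revealed.

The next theorem shows that patience cannot remove the error on a good product. Let $U^n$ be the expected payoff of player $n$.

**Theorem 5.** For every finite $\mathcal S$, $\delta\in(0,1]$, Nash equilibrium and player $n$,
$$2U^n\le\mathbb P_1(n\text{ buys})-\mathbb P_{-1}(n\text{ buys})\le1-a/b .$$
For binary symmetric signals, where $a/b=q^{-2}$, the PBE of Theorem 1 satisfies
$$2U^n\ge1-q^{-2}-C(\varepsilon+1/N),\qquad \mathbb P_1(B<N)\le q^{-2}+C\,e(N,\delta).$$

*Proof.* See Appendix E. ∎

### C. The case of an arbitrary finite alphabet

With more than two types, intermediate types can have an incentive to delay, and we have no explicit equilibrium. The following bound needs no description of the strategies.

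**Theorem 6.** For every finite $\mathcal S$ there are $c,C>0$, depending only on $Q$, with the following property. For all $N$ and $\delta\in(0,1)$, every skeptical PBE, with or without public randomization, satisfies
$$\mathbb P_{-1}(B\ge m)\le C\big(\varepsilon+e^{-cm}\big)\qquad(1\le m\le N).$$

*Proof.* See Appendix F. ∎

Together with Theorem 3, this gives
$$c(\varepsilon+b^{-N})\le\mathbb P_{-1}(B=N)\le C(\varepsilon+e^{-cN})$$
in every skeptical PBE. Summing over $m$ gives $\mathbb E_{-1}B\le C(1+N\varepsilon)$.

Some restriction on equilibria is necessary. In the myopic PBE of [10, Th. 3], everyone buys a bad product with probability at least $p^2$, for all $N\geq2$ and all $\delta$. Theorem 6 shows that such early cascades are incompatible with (S1) and (S2) when $N$ is large and $N(1-\delta)$ is small.

## VI. Conclusions

The relevant measure of impatience in this game is $N(1-\delta)$. It bounds from below the probability that everyone buys a bad product, up to a constant factor and truncation at one. Up to an exponentially small term, the bound is attained by an explicit equilibrium for binary symmetric signals, and by every skeptical equilibrium for finite alphabets and $\delta<1$.

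Three questions remain open. We proved the term $N^{-3/2}\rho^N$ necessary only for pure equilibria. Our existence proof for three or more types uses public randomization. Finally, Theorem 6 does not cover continuous signals.

## Appendix A. Proof of Lemma 2 and Theorem 1

The variable $y$ moves only from states with $y\ge-1$, and by one unit. Hence $y\ge-2$ at every history. A player of type $q^x$, $x=\pm1$, has odds $q^{y+x}$ if unmarked and $q^{y+1+x}$ if marked.

*Proof of Lemma 2.* The player's odds are $\Lambda=q^y$. Let $j=\lceil(y+2)/\nu\rceil$. Since $(y,k)\in G$, we have $k\ge1$ and $j\le\lceil\mu k/\nu\rceil\le k$.

Order this player and the $k$ unmarked players by their next calls. The order is uniform, so at least $j$ unmarked players precede her with probability
$$1-\frac{j}{k+1}\ge\frac{(1-\mu/\nu)k}{k+1}\ge\frac{1-\mu/\nu}{2}.$$
Write the types of the unmarked players, in order of call, as $q^{\xi_1},q^{\xi_2},\dots$. Given $V=-1$, and independently of the calls, $Y_i\le-\nu i$ for all $i\le j$ with probability at least $\kappa$.

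On this event each pair $(y+Y_i,k-i)$, $i\le j$, lies in $G$, because $Y_i\le0$ and $y+Y_i+2\le\mu k-\nu i\le\mu(k-i)$. So these players reveal until the first coordinate equals $-2$. This happens by step $j$, since $\nu j\ge y+2$.

When both events occur, her odds at her next call $T$ are $q^{-2}$. Thus $\mathbb E_{-1}(1-\Lambda_T)^+\ge c_1$. Buying at $T$ exactly when $\Lambda_T>1$ is worth
$$\mathbb E_{-1}[\delta^T(\Lambda_T-1)]+\mathbb E_{-1}[\delta^T(1-\Lambda_T)^+]\ \ge\ \beta(\Lambda-1)+c_1-\varepsilon\ =\ \Lambda-1+c_1-\varepsilon\Lambda .$$
This exceeds $\Lambda-1$ because $\varepsilon q^y<c_1$. ∎

*Proof of Theorem 1.* The beliefs obey Bayes' rule, and marked players are optimal by construction. Consider an unmarked player.

At $y=-2$, her odds stay below one forever, so waiting is optimal.

At a buying state, $y\ge1$ and her odds are at least one. Decreasing $k$ leads to another buying state. No information will arrive, so buying is optimal.

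At a revealing state, suppose first that her type is $q$. If she waits, she is marked, and her odds are $q^{y_t+2}\ge1$ at all later times. Then $\Lambda_t-1$ is a nonnegative bounded martingale given $V=-1$. By (1), no stopping rule is worth more than $\Lambda-1$, so buying is optimal.

Suppose next that her type is $1/q$. If $y\le0$, her odds are below one and waiting is optimal. If $y\ge1$, then $(y,k)\in G$. Waiting leaves her marked, with unchanged odds, at $(y-1,k-1)$. This state is in $G$ because $\mu<1$, and Lemma 2 applies. ∎

## Appendix B. Proof of Theorem 2

In both constructions, a *marked* player is believed to be of type $a$, is ignored by the others, and follows an optimal pure stopping rule for her true type.

**Two types.** The state is $(L,k)$, where $k$ counts the present unmarked players. We define their play by induction on $k$.

If $bL<1$, they wait, and beliefs do not change after any action.

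If $bL\ge1$, type $b$ buys. A player who waits is marked, and the state becomes $(aL,k-1)$. Type $a$ buys exactly when $aL-1$ exceeds the value of waiting for a marked type $a$ at $(aL,k-1)$. That value is defined by the induction hypothesis. A purchase leads to $(L,k-1)$ if both types buy, and to $(bL,k-1)$ otherwise.

If $bL<1$, then $L$ never changes and an unmarked player has odds below one, so waiting is optimal. If $bL\ge1$, type $a$ is optimal by construction. Also $L\ge a/b$ at all histories, so a marked type $b$ always has odds $bL/a\ge1$. As in Appendix A, type $b$ then gains nothing by waiting. The resulting PBE is pure and skeptical.

**Any finite alphabet.** Consider the countable tree that records all calls and, for each call of a present unmarked player, one of three outcomes: buy, wait, or wait and become marked. Actions of marked players are not recorded.

To each node $g$ attach weights $w_g^n$, normalized to lie in the simplex on $\mathcal S$. To each node at which a present unmarked player acts, also attach $\sigma_g\in[0,1]^{\mathcal S}$ and a probability $\alpha_g\in[0,1]$ that her wait is marked. These variables range over a compact convex set in the product topology.

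For the player $i$ acting at $g$ and any real $s>0$, define
$$\Delta_g(s)=sL_g^{-i}-1-\sup_\tau\big(sL_g^{-i}\,\mathbb E_1\delta^\tau-\mathbb E_{-1}\delta^\tau\big).$$
Here the others' types are drawn according to $w_g$, they play $\sigma$, waits are marked according to $\alpha$, and $i$ waits until $\tau$. Since $\delta<1$, the supremum is a uniform limit of finite-horizon values. Each of these is a maximum of finitely many continuous functions of the variables. So $\Delta_g(s)$ is continuous in the variables. As in Lemma 1, it is strictly increasing in $s$.

Fix $s_0$ strictly between $a$ and the second smallest type. Define a correspondence as follows.

- The new $\sigma_g(s)$ is $1$ if $\Delta_g(s)>0$, is $0$ if $\Delta_g(s)<0$, and is arbitrary otherwise.
- The new $\alpha_g$ is chosen by the same rule from $\Delta_g(s_0)$.
- The new weights are uniform at the root and are otherwise computed from the parent node. A newly marked player gets the point mass at $a$. After the other two outcomes, the acting player gets the Bayes update if it is defined, and arbitrary weights if not. All remaining weights are copied.

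This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem [14] states that such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

At a fixed point, strict monotonicity of $\Delta_g$ gives
$$\sigma_g(a)>0\ \Rightarrow\ \alpha_g=1,\qquad\qquad \alpha_g>0\ \Rightarrow\ \sigma_g(s)=1\text{ for all }s>a.\tag{3}$$

In the original game, mark a wait at $g$ if the next public random number is at most $\alpha_g$. By the first implication, a present unmarked player always has $w(a)>0$. By the second, marking agrees with Bayes' rule. In particular, if $0<\alpha_g<1$, the belief is the point mass at $a$ for both outcomes of the draw.

Let the stopping rules of marked players depend only on their type and the node. Under the beliefs, their actions then carry no information. Every unmarked type chooses, at each call, an action that attains her optimal continuation value. Since $\delta<1$, this is an optimal strategy. We obtain a PBE, and it is skeptical by the first implication in (3). ∎

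## Appendix C. Proof of Theorem 3

Let $L_\infty=\lim_t L_t$. Since $L_t\le b^N$, every event $A$ determined by the public history satisfies
$$\mathbb P_1(A)-\mathbb P_{-1}(A)=\mathbb E_{-1}[(L_\infty-1)\mathbf 1_A].\tag{4}$$

**Lemma 3.** In every Nash equilibrium the following hold almost surely.

1. For all $t$, $a/b\le L_t\le b/(a\varepsilon)$. The upper bound is void if $\varepsilon=0$.
2. A player who never buys has limiting odds at most one. Moreover, $B=N$ on $\{L_\infty>1\}$.

*Proof.* A move by player $i$ changes $L$ only if both actions have positive public probability. Lemma 1 then gives $1/b\le L^{-i}\le1/(a\varepsilon)$. The new $\ell^i$ lies in $[a,b]$, and $L_0=1$. This proves part 1.

Let $A$ be the event that player $n$ ever buys, and let $\mathcal F_t$ be her information after turn $t$. While she is present, her continuation payoff, without normalization, is at most $\mathbb P(A|\mathcal F_t)$. It is at least $\beta\,\mathbb E[V|\mathcal F_t]$, because she can buy at her next call.

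By Lévy's zero-one law, $\mathbb P(A|\mathcal F_t)\to0$ on $A^c$. Hence $\mathbb E[V|\mathcal F_\infty]\le0$ on $A^c$, which is the first claim of part 2. It follows that the public event $A'=A^c\cap\{L_\infty>1\}$ satisfies $\mathbb P_1(A')\le\mathbb P_{-1}(A')$. By (4), $A'$ is null. ∎

A player buys only when her conditional expectation of $V$ is nonnegative. Removing the discount can therefore only raise her payoff:
$$2U^n\le\mathbb P_1(n\text{ buys})-\mathbb P_{-1}(n\text{ buys}).\tag{5}$$
The same holds conditionally on the identity of the player called in turn $0$. That player can secure $d/2$ by buying at once if $s>1$, and never otherwise. Apply (4) to the event that she ever buys. With Lemma 3, this gives
$$d\le\mathbb E_{-1}(L_\infty-1)^+\le\min\Big\{\frac b{a\varepsilon},\,b^N\Big\}\,\mathbb P_{-1}(L_\infty>1).$$
Since $B=N$ on $\{L_\infty>1\}$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

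We use the ballot theorem [15, Ch. III]. Among the $\pm1$ paths of length $n$ from $0$ to $m\ge1$, a fraction $m/n$ stay positive after time zero. A path of length $n$ ending at $y$ has $\mathbb P_{-1}$-probability $(\rho/2)^nq^{-y/2}$.

**Part 1.** In a pure equilibrium, each move on the path either is uninformative or discloses the type of a player about whom nothing was known. Given $V$ and the public past, that type has distribution $Q(\cdot|V)$. We can therefore generate the disclosed types as $q^{\xi_1},q^{\xi_2},\dots$, with the sequence $(\xi_j)$ independent of the calls. If $J\le N$ types are disclosed in total, then $L_\infty=q^{Y_J}$.

We claim that $J\ge1$ almost surely. The event $J=0$ depends only on the calls. On it nobody buys, since a purchase would also be made by type $1/q$, at odds $1/q$. A player of type $q$ would then keep odds $q$ forever without buying. By Lemma 3, the event is null.

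Thus $Y_1,\dots,Y_N\ge1$ implies $L_\infty>1$, and hence $B=N$. Let $m\in\{1,2\}$ have the parity of $N$. The ballot theorem and Stirling's formula give
$$\mathbb P_{-1}(B=N)\ge\frac mN\binom N{(N+m)/2}(\rho/2)^Nq^{-m/2}\ge cN^{-3/2}\rho^N .$$
Combining this with Theorem 3 proves part 1.

**Part 2.** Let $q^{\xi_j}$ be the type of the $j$th distinct player to be called, and extend $(\xi_j)$ to an infinite independent sequence. Let $H$ be the first $j$ with $Y_j=-2$. Let $D$ be the event that $(Y_j,N-j)\notin G$ for some $j<H$ with $j\le N$.

Outside $D$ we have $H\le N$, because $(y,0)\notin G$ for $y\ge-1$. The first $H$ distinct players then reveal, and the state stays at $y=-2$ afterwards. No buying state is reached. By Lemma 2, no marked player buys before $y$ reaches $-2$, and none buys afterwards. Hence $B=(H-2)/2<N/2$. It remains to prove
$$\mathbb P_{-1}(D)\le C\,e(N,\delta).\tag{6}$$

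The process $q^{Y_j}$ is a martingale of mean one under $\mathbb P_{-1}$. So the first inequality defining $G$ ever fails with probability at most $\varepsilon/c_1$.

For the second inequality, take a path of length $j$ that stays at or above $-1$ and ends at $y$. Prefixing two upward steps gives a path from $0$ to $y+2$ that stays positive. By the ballot theorem and the bound $\binom ni\le2^n/\sqrt n$,
$$\mathbb P_{-1}(H>j,\ Y_j=y)\le4(y+2)(j+2)^{-3/2}\rho^jq^{-y/2}.$$
Put $j=N-k$ and sum over $y>\mu k-2$ and $0\le k\le N$. Since $(N-k+2)(k+1)\ge N$, the sum is at most
$$C\sum_{k=0}^N(N-k+2)^{-3/2}\rho^{N-k}(k+1)q^{-\mu k/2}\le CN^{-3/2}\rho^N\sum_{k\ge0}(k+1)^{5/2}\big(\rho q^{\mu/2}\big)^{-k}.$$
The last series converges by (2). This proves (6). ∎

## Appendix E. Proof of Theorem 5

The first inequality is (5). Since $\mathbb E_{-1}L_\infty=1$, equation (4) and Lemma 3 bound the middle term by
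$$\mathbb E_{-1}(L_\infty-1)^+=\mathbb E_{-1}(1-L_\infty)^+\le1-a/b.$$

Now take the PBE of Theorem 1, with $D$ and $H$ as in Appendix D. Outside $D$ we have $L_\infty=q^{-2}$. By Lemma 3,
$$\mathbb P_1(B<N)\le\mathbb P_1(L_\infty\le1)=\mathbb E_{-1}[L_\infty\mathbf 1_{\{L_\infty\le1\}}]\le q^{-2}+\mathbb P_{-1}(D).$$
By (6), this gives the last bound of the theorem.

For the payoff, let player $n$ deviate as follows. At her first call she buys if $y\ge-1$, and otherwise she never buys.

Her expected discount factor at that call is at least $\beta$. Given $V=1$, the state reaches $y=-2$ with probability at most $q^{-2}$. Given $V=-1$, she buys only if $D$ occurs or she is among the first $H$ distinct players called. Her rank in that order is uniform and independent of $H$, and $\mathbb E_{-1}H=2/(1-2p)$ by Wald's identity. The deviation is not profitable, so
$$2U^n\ge\beta-q^{-2}-\mathbb P_{-1}(D)-\frac{2}{(1-2p)N}.$$
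Now apply (6) and $N^{-3/2}\rho^N\le1/N$. ∎

## Appendix F. Proof of Theorem 6

Fix a skeptical PBE. We write $\mathbb P^h_v$ for the law of the continuation from history $h$, with types drawn from the public belief at $h$ given $V=v$.

The main step is Lemma 6, which says when the lowest type of a nearly unrevealed player can buy. Its proof compares two bounds. Lemma 4 shows that if she is willing to buy at moderate odds, then after she waits few others remain nearly unrevealed. Lemma 5 is used to show that many do.

### Step 1. Fresh players

Call a history *regular* if every purchase in it had positive public probability when it was made. Unexpected waits are allowed. A continuation from a regular history is almost surely regular.

At every regular history,
$$L\ge a/b.\tag{7}$$
Indeed, a move by $i$ that changes $L$ requires some type of $i$ to buy with positive probability, and then $L^{-i}\ge1/b$.

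For a present player, normalize $w(s)$ as the probability that type $s$ would have waited at all her calls so far. Once (S1) has applied to her, let $w$ be the indicator of $a$ instead. By Lemma 1, $\sigma_h$ is nondecreasing in $s$, and $\sigma_h(b)<1$ forces $\sigma_h(s)=0$ for all $s<b$. This has three consequences.

- We have $w(a)=1$, and $w$ is nonincreasing in $s$.
- If $w(b)>0$, then $w(s)=1$ for all $s<b$.
- A wait never increases $\ell$, because reweighting by a nonincreasing function does not raise a mean. In particular, $\ell\le1$ for present players.

If $w(b)=\omega>0$, then $\ell$ equals
$$f(\omega)=\frac{1-(1-\omega)Q(b|1)}{1-(1-\omega)Q(b|-1)}.$$
If $w(b)=0$, then $\ell\le f(0)$. The function $f$ is continuous and strictly increasing, with $f(0)\ge a$ and $f(1)=1$. Fix $\eta\in(0,(1-1/b)/2]$ so small that $\lambda=f(1-\eta)\in(a,1)$ satisfies
$$\lambda+Q(a|-1)(\lambda-a)\ge1/\lambda.\tag{8}$$

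A player is *fresh* if she is present and $w(b)>1-\eta$. Equivalently, she is present and $\ell>\lambda$. Freshness, once lost, is never regained. A regular history $h$ is *critical* if the acting player is fresh and $\sigma_h(a)>0$.

### Step 2. Imitation

**Lemma 4.** Let $h$ be critical, and let $h'$ be the history just after the acting player $i$ waits. Then $L(h')\ge1$, and every player $j$ who is fresh at $h'$ satisfies
$$\mathbb P^{h'}_{-1}(j\text{ stays fresh forever})\le2\varepsilon L(h')/\eta .$$

*Proof.* Write $L'=L(h')$. By (S1), $L'=aL^{-i}$, which is the private odds of type $a$ of player $i$. This type is willing to buy at $h$, so $L'\ge1$. All expectations below start from $h'$.

Consider the path on which $j$ always waits. Let $\tau$ be her first call on this path at which waiting ends her freshness, and put $x_v=\mathbb E_v\delta^\tau$.

Type $b$ of player $j$ waits with positive probability at her calls before $\tau$, and buys with positive probability at $\tau$. Since $\delta<1$, buying at $\tau$ is therefore optimal for this type. Her odds are $\Lambda=bL'/\ell^j\ge bL'$. Comparison with buying at her next call gives $\Lambda x_1-x_{-1}\ge\beta(\Lambda-1)$, and hence
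$$x_1\ge\beta-\frac{1-x_{-1}}{bL'}.\tag{9}$$

Let $\zeta$ be the turn in which $j$ actually ceases to be fresh. We couple $\zeta$ with $\tau$. Let $\omega=w^j_{h'}(b)$, and let $u$ be an independent uniform variable on $(0,\omega)$. Type $b$ can implement her strategy by buying at the first call at which waiting would reduce $w^j(b)$ to at most $u$.

Let $E$ be the event that $j$ has type $b$ and $u>1-\eta$. Given $V$, this event is independent of the path on which $j$ always waits. Its probability is at most $(\omega-1+\eta)/\omega\le\eta$.

Outside $E$, player $j$ does not buy before $\tau$, and either action at $\tau$ ends her freshness. So $\zeta=\tau$ outside $E$, and $\zeta\le\tau$ always. It follows that
$$\mathbb E_1\delta^\zeta\ge x_1,\qquad \mathbb E_{-1}\delta^\zeta\le\eta+(1-\eta)x_{-1}.\tag{10}$$

Now let type $a$ of player $i$ wait at $h$ and buy at her first call after $\zeta$. By (S2), this does not change the law of $\zeta$ given $V$. By (9), (10) and $2\eta\le1-1/b$, the plan is worth
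$$\begin{aligned}\beta\big(L'\,\mathbb E_1\delta^\zeta-\mathbb E_{-1}\delta^\zeta\big)&\ge L'\,\mathbb E_1\delta^\zeta-\mathbb E_{-1}\delta^\zeta-\varepsilon L'\\&\ge L'-1-2\varepsilon L'+(1-\eta-1/b)(1-x_{-1})\\&\ge L'-1-2\varepsilon L'+\eta(1-x_{-1}).\end{aligned}$$
Since $\sigma_h(a)>0$, the plan is worth at most $L'-1$. Therefore $1-x_{-1}\le2\varepsilon L'/\eta$. Finally,
$$\mathbb P_{-1}(\zeta=\infty)\le\mathbb P_{-1}(\tau=\infty)\le1-x_{-1}.\qquad∎$$

### Step 3. A potential

Define
$$\psi(x)=\min\Big\{\sqrt x,\ \frac{\sqrt\lambda\,(1+x)}{1+\lambda}\Big\}.$$
The second term is the chord of $\sqrt x$ between $\lambda$ and $1/\lambda$. So $\psi$ is concave and increasing, and $\psi(x)<\sqrt x$ exactly on $(\lambda,1/\lambda)$.

Put $r^n=\log\big(\sqrt{\ell^n}/\psi(\ell^n)\big)$ for a present player, and $r^n=0$ for a player who has bought. Then $r^n>0$ exactly when $n$ is fresh. Since $\sqrt x/(1+x)$ increases on $(0,1]$, the quantity $r^n$ never increases over time. Its initial value is $r_0=\log\frac{1+\lambda}{2\sqrt\lambda}>0$. Let
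$$R=\sum_nr^n,\qquad M=\sqrt L\,e^{-R},\qquad \Psi=\sqrt L\,e^{-R/2},\qquad \Phi=\varepsilon L+\Psi .$$

**Lemma 5.** Start from a regular history $g$, and stop at the first critical history. Under $\mathbb P^g_{-1}$, the stopped processes $M$ and $\Phi$ are nonnegative supermartingales. Moreover, for $z>0$, the stopped process $R$ falls by at least $z$ with probability at most
$$\sqrt{bL(g)/a}\;e^{-z}.\tag{11}$$

*Proof.* The process $M$ is a product of factors, namely $\psi(\ell^n)$ for present players and $\sqrt{\ell^n}$ for the others.

Suppose the acting player is present but not fresh. Her factor is $\sqrt\ell$ before the move, and at most the square root of her new $\ell$ after it. Jensen's inequality applies.

Suppose she is fresh and the history is not critical. Then $\sigma_h$ is nondecreasing and vanishes at $a$. After a purchase, her new $\ell$ is thus at least her mean type conditional on $s>a$ and $V=-1$. Let $\pi\ge Q(a|-1)$ be the current probability of type $a$ given $V=-1$. By (8), that mean is
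$$\ell+\frac{\pi(\ell-a)}{1-\pi}\ge\lambda+Q(a|-1)(\lambda-a)\ge1/\lambda .$$
Her new factor is therefore $\psi$ of her new $\ell$ after either action. Jensen's inequality applies again, so $M$ is a supermartingale.

The process $\sqrt L$ is also a supermartingale. By Cauchy–Schwarz, so is $\Psi=(M\sqrt L)^{1/2}$, and hence so is $\Phi$.

If $R$ has fallen by at least $z$, then (7) gives $M\ge\sqrt{a/b}\,e^{z-R(g)}$. The maximal inequality yields (11). ∎

### Step 4. Critical histories have large potential

Put $\theta=\sqrt{a/\lambda}<1$ and
$$c_0=\frac{1-\sqrt\theta}{\sqrt{b/a}+4/\eta}<1 .$$

**Lemma 6.** Every critical history has $\Phi\ge c_0$.

*Proof.* Suppose that critical histories exist, and let $\varphi$ be the infimum of $\Phi$ over them. By (7), $\varphi\ge\varepsilon a/b>0$. Choose a critical $h$ with $\Phi(h)\le\varphi/\sqrt\theta$, and let $h'$ be the history after the acting player waits.

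By (S1), her $\ell$ drops from above $\lambda$ to $a$. This multiplies both $M$ and $\sqrt L$ by at most $\theta$. Hence
$$\Phi(h')\le\theta\,\Phi(h)\le\sqrt\theta\,\varphi.\tag{12}$$
If $R(h')=0$, then $\varphi\ge\Psi(h')=\sqrt{L(h')}\ge1$, and we are done. So assume $R(h')>0$.

By Lemma 5 and (12), the continuation from $h'$ reaches a critical history with $\mathbb P^{h'}_{-1}$-probability at most $\sqrt\theta$. By (11) with $z=R(h')/2$, the stopped process $R$ loses half its value with probability at most $\sqrt{b/a}\,\Psi(h')\le\sqrt{b/a}\,\varphi$. The limit $R_\infty$ of the unstopped process therefore satisfies
$$\mathbb E^{h'}_{-1}R_\infty\ge\tfrac12R(h')\big(1-\sqrt\theta-\sqrt{b/a}\,\varphi\big).$$
On the other hand, $R_\infty\le\sum_jr^j(h')\mathbf 1_{\{j\text{ stays fresh forever}\}}$. Lemma 4 and (12) then give
$$\mathbb E^{h'}_{-1}R_\infty\le R(h')\,\frac{2\varepsilon L(h')}\eta\le R(h')\,\frac{2\varphi}\eta .$$
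Comparing the two bounds gives $\varphi\ge c_0$. ∎

### Step 5. Conclusion

At the start of the game, $L=1$ and $\Phi=\varepsilon+e^{-Nr_0/2}$. By Lemmas 5 and 6, a critical history is reached with $\mathbb P_{-1}$-probability at most $(\varepsilon+e^{-Nr_0/2})/c_0$.

If none is reached and $m$ players buy, the stopped process $R$ falls by at least $mr_0$. By (11),
$$\mathbb P_{-1}(B\ge m)\le\frac{\varepsilon+e^{-Nr_0/2}}{c_0}+\sqrt{b/a}\;e^{-mr_0}.$$
The constants $c_0$ and $r_0$ depend only on $Q$, and $m\le N$. This proves the theorem. ∎
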